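# A Short Proof of the Equivalence Criterion for Matérn Fields in Dimensions One to Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2004) showed that two mean-0 Gaussian fields with Matérn covariograms of the same smoothness $\nu$, observed on a bounded infinite set in dimension at most three, have equivalent distributions exactly when they share the value of $\sigma^2\alpha^{2\nu}$. A short, self-contained proof is given here. One application of the Cauchy–Schwarz inequality bounds the symmetric Kullback–Leibler divergence uniformly over finite samples, and the law of large numbers supplies the converse. No spectral criterion for equivalence, operator theory, or Gaussian dichotomy is used. Zhang's other two theorems, on non-Gaussian observations and on maximum likelihood with a fixed scale parameter, are also proved.

KEY WORDS: Equivalent measures; Fixed-domain asymptotics; Jeffreys divergence; Matérn class; Microergodic parameter.

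## 1. INTRODUCTION

Spatial data usually come from one realization of a random field in a bounded region. Denser sampling of that region cannot separate two models whose probability measures are equivalent, so equivalence limits what can be estimated (Stein 1999). For the exponential covariogram $\sigma^2\exp(-\alpha h)$ on an interval, Ying (1991) showed that the product $\sigma^2\alpha$ can be estimated consistently, although its factors cannot. Zhang (2004, thm. 2) found the corresponding criterion for the Matérn class with fixed smoothness $\nu$ in dimension $d\le3$: on a bounded infinite set, the mean-0 Gaussian measure is determined up to equivalence by $\sigma^2\alpha^{2\nu}$. The restriction on $d$ is needed; see Anderes (2010) for $d>4$ and Pillai (2026) for $d=4$.

Zhang's proof of equivalence verifies a spectral condition of Stein (2004, thm. A.1), which goes back to Ibragimov and Rozanov (1978, chap. III) and Skorokhod and Yadrenko (1973, thm. 4). The difficulty lies in that condition. Its proof starts from the theorem of Feldman (1958) and Hájek (1958), which asks for two norms to be equivalent and for an operator to be Hilbert–Schmidt. The operator is then represented on a closed span of exponentials, and its Hilbert–Schmidt norm is controlled by a pointwise bound on that span. Classically this bound comes from entire functions of exponential type (see Safikhani and Xiao 2018 for a detailed account). The most streamlined treatment I know is that of Castruccio (2026, thm. 1). As outlined in the main text of that paper, it also passes through the Feldman–Hájek theorem, the operator representation, and the pointwise bound.

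In this article I show that all three steps can be omitted. For a finite sample, twice the symmetric divergence is both a linear functional of a certain trigonometric polynomial and the squared norm of the same polynomial. The Cauchy–Schwarz inequality therefore bounds the divergence by a constant times its own square root, and the constant does not depend on the sample. The only outside facts needed are the formula for the Matérn spectral density, Fourier inversion for a smooth function of compact support, the monotone class theorem, and the strong law of large numbers.

Several ingredients have earlier sources. The divergence is that of Jeffreys (1946), and the idea of deducing equivalence from a bound on it is Hájek's (1958). Writing a difference of covariances as an integral over two frequencies is an idea from Rozanov's criterion (Ibragimov and Rozanov 1978, chap. III), and the bound in Lemma 1 is a finite-sample relative of the Skorokhod–Yadrenko estimate. Smooth cutoffs and Peetre's inequality are standard in the theory of Sobolev spaces, and Pillai (2026) and Castruccio (2026) used cutoffs to prove orthogonality. The converse keeps Zhang's reduction to a common scale parameter and ends with the usual sum of squared innovations. What I contribute is the direct derivation of Lemma 1 and the short route to the theorem that results.

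Section 2 fixes the models and notation. Section 3 states the results, and Section 4 discusses the reach of the argument. All proofs are in the Appendix.

## 2. THE MATÉRN CLASS AND THE OBSERVATION MODEL

For positive $\sigma^2$, $\alpha$, and $\nu$, the Matérn covariogram on $\mathbb R^d$ is

$$K(\mathbf h;\sigma^2,\alpha,\nu)=\frac{\sigma^2(\alpha|\mathbf h|)^\nu}{2^{\nu-1}\Gamma(\nu)}\,\mathcal K_\nu(\alpha|\mathbf h|)=\int_{\mathbb R^d}e^{i\mathbf v'\mathbf h}f(\mathbf v)\,d\mathbf v, \tag{1}$$

where $\mathcal K_\nu$ is the modified Bessel function of the second kind and (Stein 1999, chap. 2)

$$f(\mathbf v)=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}\;\frac{\sigma^2\alpha^{2\nu}}{(\alpha^2+|\mathbf v|^2)^{\nu+d/2}}. \tag{2}$$

The covariance matrix at distinct sites $\mathbf s_1,\dots,\mathbf s_n$ is positive definite. Indeed, its quadratic form is $\int|\sum_k c_ke^{i\mathbf v'\mathbf s_k}|^2f(\mathbf v)\,d\mathbf v$, the density $f$ is positive, and distinct exponentials are linearly independent.

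In the spatial generalized linear mixed model (GLMM) of Diggle, Tawn, and Moyeed (1998), a mean-0 Gaussian field $b(\mathbf s)$ is latent. Here its covariogram is (1), with parameter $\boldsymbol\theta=(\sigma^2,\alpha,\nu)$. Given $b$, the observations $Y(\mathbf s)$ are independent, and the distribution of $Y(\mathbf s)$ depends on $b(\mathbf s)$ and on a parameter $\beta$, but not on $\boldsymbol\theta$. This description covers binomial and Poisson counts as well as Gaussian measurement error. I write $P_{\beta,\boldsymbol\theta}$ for the joint distribution of $b$ and $Y$.

## 3. EQUIVALENCE OF MEASURES AND MAIN RESULTS

Two probability measures are *equivalent* if they have the same null sets. They are *orthogonal* if some event has probability 1 under one and 0 under the other. The phrase "on the paths of $X(\mathbf s)$, $\mathbf s\in T$" restricts the measures to the $\sigma$-algebra generated by these variables. Statements about a Gaussian field $X$ concern only its distribution, so I take $X$ to be the coordinate process on $\mathbb R^T$.

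Theorems 1–3 are the three theorems of Zhang (2004), with the same numbers. The first reduces the GLMM to its latent field.

**Theorem 1.** *Let $T\subset\mathbb R^d$. In the spatial GLMM, if $P_{\beta,\boldsymbol\theta_1}$ and $P_{\beta,\boldsymbol\theta_2}$ are equivalent on the paths of $b(\mathbf s)$, $\mathbf s\in T$, then they are equivalent on the paths of $Y(\mathbf s)$, $\mathbf s\in T$.*

The central result is the criterion for the Gaussian field itself. For $j=1,2$, let $P_j$ be the distribution of a mean-0 Gaussian field $X$ with covariogram $K(\cdot\,;\sigma_j^2,\alpha_j,\nu)$, and let $f_j$ be its spectral density.

**Theorem 2.** *Let $d\in\{1,2,3\}$ and $\nu>0$, and let $T\subset\mathbb R^d$ be bounded and infinite. On the paths of $X(\mathbf s)$, $\mathbf s\in T$, the measures $P_1$ and $P_2$ are equivalent if $\sigma_1^2\alpha_1^{2\nu}=\sigma_2^2\alpha_2^{2\nu}$ and orthogonal otherwise.*

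The proof rests on one inequality. For distinct sites $\mathbf s_1,\dots,\mathbf s_n$, let $p_j$ be the density of $(X(\mathbf s_1),\dots,X(\mathbf s_n))$ under $P_j$, and define the symmetric divergence

$$J=\int_{\mathbb R^n}(p_1-p_2)\log(p_1/p_2).$$

The integrand is nonnegative, and $J$ is finite because both densities are nondegenerate Gaussian.

**Lemma 1.** *Let $d\ge1$ and let $T\subset\mathbb R^d$ be bounded. There is a constant $0<C<\infty$, depending only on $T$, $d$, $\alpha_1$, and $\nu$, such that for every finite set of distinct sites in $T$,*

$$J\le B:=C\int_{\mathbb R^d}\frac{\{f_2(\mathbf v)-f_1(\mathbf v)\}^2}{f_1(\mathbf v)f_2(\mathbf v)}\,d\mathbf v. \tag{3}$$

When the products $\sigma_j^2\alpha_j^{2\nu}$ agree, the integrand in (3) is $O(|\mathbf v|^{-4})$. This is where the condition $d\le3$ enters. The same bound gives a quantitative form of Zhang's inconsistency result, by Le Cam's two-point argument.

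**Corollary 1.** *Consider the spatial GLMM on a bounded set $T\subset\mathbb R^d$ with $d\le3$. Let $\boldsymbol\theta_j=(\sigma_j^2,\alpha_j,\nu)$ satisfy $\sigma_1^2\alpha_1^{2\nu}=\sigma_2^2\alpha_2^{2\nu}$ and $\delta=|\alpha_1-\alpha_2|/2>0$. Then every estimator $\hat\alpha$ based on $Y(\mathbf s)$, $\mathbf s\in T$, satisfies*

$$P_{\beta,\boldsymbol\theta_1}(|\hat\alpha-\alpha_1|\ge\delta)+P_{\beta,\boldsymbol\theta_2}(|\hat\alpha-\alpha_2|\ge\delta)\ge\tfrac12e^{-2B}>0.$$

*The same holds for estimators of $\sigma^2$, with $\delta=|\sigma_1^2-\sigma_2^2|/2$. Hence neither parameter has an estimator that is weakly consistent at all parameter values.*

For a directly observed Gaussian field, the product can be estimated. The statistic that proves orthogonality in Theorem 2 is the maximum likelihood estimator, so the last theorem needs almost no further argument.

**Theorem 3.** *Let $d\le3$, and let $X$ be a mean-0 Gaussian field with covariogram $K(\cdot\,;\sigma_0^2,\alpha_0,\nu)$, where $\nu$ is known. Let $D_1\subset D_2\subset\cdots$ be finite subsets of $\mathbb R^d$ whose union is bounded and infinite. Fix $\alpha_1>0$, and let $\hat\sigma_n^2$ maximize the likelihood of the observations on $D_n$ with the scale parameter held at $\alpha_1$. Then $\hat\sigma_n^2\alpha_1^{2\nu}\to\sigma_0^2\alpha_0^{2\nu}$ almost surely.*

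## 4. SUMMARY AND DISCUSSION

The Matérn criterion in dimensions one to three follows from a computation with two finite covariance matrices. The computation uses neither the spacing of the sites nor any regularity of $T$. Boundedness of $T$ serves only to provide a cutoff function.

The Matérn form is also used very little. The proof of Lemma 1 applies to any two everywhere positive spectral densities for which

$$f_1(\mathbf v)\le c\,(1+|\mathbf w|)^q f_1(\mathbf v+\mathbf w)\qquad\text{for all }\mathbf v,\mathbf w,$$

with $C$ then depending on $T$, $d$, $c$, and $q$. For such densities, finiteness of the integral in (3) implies equivalence on every bounded set. In particular, this holds when both densities are comparable to $(1+|\mathbf v|)^{-q}$ and $f_2/f_1-1$ is square integrable, which is the situation in the equivalence half of Castruccio (2026, thm. 1).

The argument has two limits. It does not give Stein's (2004) condition in full generality, because that condition allows the densities to vanish. Also, (3) is only an upper bound, so it says nothing about orthogonality when $d\ge4$. Neither point affects Theorems 1–3.

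## APPENDIX: PROOFS

### Proof of Theorem 1

Let $A$ be an event determined by $Y(\mathbf s)$, $\mathbf s\in T$. The conditional distribution of $Y$ given $b$ does not involve $\boldsymbol\theta$. Hence one measurable function $g$ of $\{b(\mathbf s),\mathbf s\in T\}$, with values in $[0,1]$, is the conditional probability of $A$ under both measures, and

$$P_{\beta,\boldsymbol\theta_j}(A)=E_{\beta,\boldsymbol\theta_j}(g),\qquad j=1,2. \tag{A.1}$$

Thus $A$ is null exactly when $\{g>0\}$ is null. The latter event is determined by $b$, so it is null under both measures or under neither. ∎

### Proof of Lemma 1

Let $\mathbf V_j$ be the covariance matrix of the sample under $P_j$, and put $\mathbf M=\mathbf V_1^{-1}-\mathbf V_2^{-1}$. Then $\log(p_1/p_2)(\mathbf x)$ equals a constant minus $\mathbf x'\mathbf M\mathbf x/2$, and $\mathbf V_2-\mathbf V_1=\mathbf V_1\mathbf M\mathbf V_2$. Therefore

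$$2J=\operatorname{tr}\{\mathbf M(\mathbf V_2-\mathbf V_1)\}=\operatorname{tr}(\mathbf M\mathbf V_1\mathbf M\mathbf V_2).$$

Define the bounded function $m(\mathbf u,\mathbf v)=\sum_{k,l}M_{kl}\exp(i\mathbf u'\mathbf s_k-i\mathbf v'\mathbf s_l)$. Expanding the sums and using (1) turns the two traces into integrals:

$$2J=\int m(\mathbf v,\mathbf v)\,(f_2-f_1)(\mathbf v)\,d\mathbf v=\iint|m(\mathbf u,\mathbf v)|^2f_1(\mathbf u)f_2(\mathbf v)\,d\mathbf u\,d\mathbf v. \tag{A.2}$$

Choose a smooth function of compact support that equals 1 on $T$. By Fourier inversion it has the form $\mathbf s\mapsto\int e^{i\mathbf w'\mathbf s}\phi(\mathbf w)\,d\mathbf w$, where $\phi$ is bounded and decreases faster than every power. Because each $\mathbf s_k$ lies in $T$,

$$m(\mathbf v,\mathbf v)=\int m(\mathbf v+\mathbf w,\mathbf v)\,\phi(\mathbf w)\,d\mathbf w.$$

Substitute this into the first integral in (A.2), and apply the Cauchy–Schwarz inequality with weight $f_1(\mathbf v+\mathbf w)f_2(\mathbf v)$. The factor containing $m$ is the second integral in (A.2), so

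$$(2J)^2\le 2J\iint\frac{|\phi(\mathbf w)|^2\,\{f_2(\mathbf v)-f_1(\mathbf v)\}^2}{f_1(\mathbf v+\mathbf w)\,f_2(\mathbf v)}\,d\mathbf w\,d\mathbf v. \tag{A.3}$$

The triangle inequality gives Peetre's inequality,

$$(\alpha_1^2+|\mathbf v+\mathbf w|^2)^{1/2}\le(\alpha_1^2+|\mathbf v|^2)^{1/2}+|\mathbf w|\le(\alpha_1^2+|\mathbf v|^2)^{1/2}(1+|\mathbf w|/\alpha_1).$$

Hence $1/f_1(\mathbf v+\mathbf w)\le(1+|\mathbf w|/\alpha_1)^{2\nu+d}/f_1(\mathbf v)$ by (2). If $J=0$, there is nothing to prove. Otherwise, dividing (A.3) by $4J$ yields (3) with

$$C=\tfrac12\int|\phi(\mathbf w)|^2(1+|\mathbf w|/\alpha_1)^{2\nu+d}\,d\mathbf w<\infty.\qquad∎$$

### Proof of Theorem 2

*Equivalence.* This part holds for any bounded $T$. Suppose that $\sigma_1^2\alpha_1^{2\nu}=\sigma_2^2\alpha_2^{2\nu}$. By (2),

$$\frac{f_1(\mathbf v)}{f_2(\mathbf v)}=\Big(1+\frac{\alpha_2^2-\alpha_1^2}{\alpha_1^2+|\mathbf v|^2}\Big)^{\nu+d/2}=1+O(|\mathbf v|^{-2}),\qquad|\mathbf v|\to\infty.$$

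The integrand in (3) equals $(f_1/f_2-1)(1-f_2/f_1)$, so it is continuous and $O(|\mathbf v|^{-4})$. Because $d\le3$, $B$ is finite.

For any finite set of sites and any $a>0$,

$$p_1\le e^ap_2+a^{-1}(p_1-p_2)\log(p_1/p_2).$$

Indeed, both terms on the right are nonnegative, and where $p_1>e^ap_2$ they are at least $p_2$ and $p_1-p_2$, respectively. Integrating and using Lemma 1 gives

$$P_1(A)\le e^aP_2(A)+B/a \tag{A.4}$$

for every event $A$ determined by finitely many sites of $T$. These events form an algebra, and (A.4) is preserved under monotone limits of events. By the monotone class theorem, (A.4) holds on the whole $\sigma$-algebra. If $P_2(A)=0$, letting $a\to\infty$ gives $P_1(A)=0$. Exchanging the two measures proves equivalence.

*Orthogonality.* Take distinct sites $\mathbf s_1,\mathbf s_2,\dots$ in $T$. Let $\mathbf X_n=(X(\mathbf s_1),\dots,X(\mathbf s_n))'$, and let $\mathbf R_n$ be its covariance matrix under $K(\cdot\,;1,\alpha_1,\nu)$. Gram–Schmidt orthonormalization under this covariogram produces a single sequence $Z_1,Z_2,\dots$ of finite linear combinations of the observations such that

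$$S_n:=\frac1n\mathbf X_n'\mathbf R_n^{-1}\mathbf X_n=\frac1n\sum_{k=1}^nZ_k^2 .$$

Under the parameters $(\tau^2,\alpha_1,\nu)$, the $Z_k$ are iid $\mathrm N(0,\tau^2)$, so $S_n\to\tau^2$ almost surely. By the first part, any parameters $(\sigma^2,\alpha,\nu)$ give a measure equivalent to this one when $\tau^2\alpha_1^{2\nu}=\sigma^2\alpha^{2\nu}$. Consequently,

$$\alpha_1^{2\nu}S_n\to\sigma^2\alpha^{2\nu}\quad\text{almost surely under }(\sigma^2,\alpha,\nu). \tag{A.5}$$

If $\sigma_1^2\alpha_1^{2\nu}\ne\sigma_2^2\alpha_2^{2\nu}$, the event $\{S_n\to\sigma_1^2\}$ therefore has probability 1 under $P_1$ and probability 0 under $P_2$. ∎

### Proof of Corollary 1

Here $0<B<\infty$. Write $\epsilon_1$ and $\epsilon_2$ for the two error probabilities. Let $A=\{|\hat\alpha-\alpha_1|<\delta\}$, and let $g$ be as in (A.1). Apply (A.4) with $a=2B$ to the events $\{g>t\}$, which are determined by the field $b$, and integrate over $0<t<1$. Because $|\hat\alpha-\alpha_2|\ge\delta$ on $A$,

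$$1-\epsilon_1=P_{\beta,\boldsymbol\theta_1}(A)\le e^{2B}P_{\beta,\boldsymbol\theta_2}(A)+\tfrac12\le e^{2B}\epsilon_2+\tfrac12 .$$

Thus $\epsilon_1+\epsilon_2\ge e^{-2B}/2$. The argument for $\sigma^2$ is identical, since $\sigma_1^2\neq\sigma_2^2$. ∎

### Proof of Theorem 3

Enumerate $T=\bigcup_nD_n$ so that $D_n=\{\mathbf s_1,\dots,\mathbf s_{N_n}\}$, where $N_n\to\infty$. With the scale parameter held at $\alpha_1$, the log-likelihood is $-(N_n/2)(\log\sigma^2+S_{N_n}/\sigma^2)$ plus a term free of $\sigma^2$. Its maximizer is $\hat\sigma_n^2=S_{N_n}$, and the conclusion follows from (A.5). ∎

## REFERENCES

Anderes, E. (2010), "On the Consistent Separation of Scale and Variance for Gaussian Random Fields," *The Annals of Statistics*, 38, 870–893.

Castruccio, S. (2026), "A General Framework for Identifiability and Estimation of Microergodic Parameters: The Matérn Model and Beyond," arXiv:2612.10006.

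Diggle, P. J., Tawn, J. A., and Moyeed, R. A. (1998), "Model-Based Geostatistics" (with discussion), *Journal of the Royal Statistical Society*, Ser. C, 47, 299–350.

Feldman, J. (1958), "Equivalence and Perpendicularity of Gaussian Processes," *Pacific Journal of Mathematics*, 8, 699–708.

Hájek, J. (1958), "On a Property of Normal Distributions of Any Stochastic Process," *Czechoslovak Mathematical Journal*, 8, 610–618.

Ibragimov, I., and Rozanov, Y. (1978), *Gaussian Random Processes*, New York: Springer-Verlag.

Jeffreys, H. (1946), "An Invariant Form for the Prior Probability in Estimation Problems," *Proceedings of the Royal Society of London*, Ser. A, 186, 453–461.

Pillai, N. S. (2026), "Microergodicity Implies Orthogonality of Matérn Fields on Bounded Domains in $\mathbb R^4$," arXiv:2603.23959.

Safikhani, A., and Xiao, Y. (2018), "Spectral Conditions for Equivalence of Gaussian Random Fields With Stationary Increments," arXiv:1806.04181.

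Skorokhod, A. V., and Yadrenko, M. I. (1973), "On Absolute Continuity of Measures Corresponding to Homogeneous Gaussian Fields," *Theory of Probability and Its Applications*, 18, 27–40.

Stein, M. L. (1999), *Interpolation of Spatial Data: Some Theory for Kriging*, New York: Springer.

——— (2004), "Equivalence of Gaussian Measures for Some Nonstationary Random Fields," *Journal of Statistical Planning and Inference*, 123, 1–11.

Ying, Z. (1991), "Asymptotic Properties of a Maximum Likelihood Estimator With Data From a Gaussian Process," *Journal of Multivariate Analysis*, 36, 280–296.

Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
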